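\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, booktabs, enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\vp}{\vect{p}}
\newcommand{\vq}{\vect{q}}
\newcommand{\vr}{\vect{r}}
\newcommand{\vu}{\vect{u}}
\newcommand{\vv}{\vect{v}}
\newcommand{\vw}{\vect{w}}
\newcommand{\ve}{\vect{e}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Optimal Regret for Pooling Calibrated Experts:\\ The Case of General Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

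\begin{document}
\maketitle

\begin{abstract}
At each of $T$ steps, an aggregator commits to weights for $m$ experts, whose forecasts are then pooled and scored. Neyman and Roughgarden showed that if the experts are calibrated, weights for logarithmic pooling can be learned with $O(\sqrt{T}\log T)$ regret under log loss. They asked what happens for other losses and pooling methods, and whether calibration speeds up learning that is already possible without it. We answer both questions. We treat every continuous loss and every quasi-arithmetic pooling method that never rates an outcome far below all of the experts (with two outcomes, this is automatic). If the loss is convex in the weights, an explicit supremum over pairs of forecasts gives the minimax regret up to a factor of $O(\log T)$. One untuned algorithm attains this rate for every loss, with or without calibration. For strictly proper losses, a failure of convexity forces linear regret. For the power losses with parameter $\gamma \in [0,2)$, the exponent of $T$ is $\max(\gamma/3, \gamma - 1)$. For the bounded ones it is $\gamma/2$ without calibration, so calibration gives a polynomial speedup. Among bounded two-outcome proper losses with their associated pools, this ratio of $2/3$ is the best possible, and empirical calibration error $O(T^{2/3})$ already yields the optimal exponent.
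\end{abstract}

\section{Introduction}
\subsection{Pooling methods and loss functions}
Consider $m$ experts who hand us forecasts $\vp^1, \dots, \vp^m$ of an event with $n$ possible outcomes. Given weights $\vw$ in the simplex $\Delta^m$, the usual ways of merging the forecasts follow one recipe: change coordinates by a map $g$, average, and change back. The result is
\begin{equation} \label{eq:pool}
\vp^*(\vw) = g^{-1}\Big(\sum_{i=1}^m w_i\, g(\vp^i)\Big).
\end{equation}
Linear pooling averages probabilities, and logarithmic pooling averages log odds. More generally, a proper loss has an associated \emph{quasi-arithmetic (QA) pool}, in which $g$ records how the loss of a forecast varies with the outcome \cite{nrqa}. The quadratic loss gives linear pooling and the log loss gives logarithmic pooling. Other losses, which care more or less about small probabilities, give other pools.

\subsection{Learning weights for calibrated experts}
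We would like to learn the weights from experience. At each of $T$ steps we choose weights before seeing the forecasts, and our \emph{regret} is our total loss minus that of the best fixed weights. For a bounded proper loss and its QA pool, regret $O(\sqrt T)$ is attainable against any adversary \cite{nrqa}. For the log loss, an unrestricted adversary rules out learning altogether. Neyman and Roughgarden \cite{nr} therefore required the adversary to draw each step from a distribution under which every expert is \emph{calibrated}. Under this constraint they obtained expected regret $O(\sqrt T \log T)$ for logarithmic pooling.

Their paper closes with two questions. What can be learned for other losses and pooling methods? And does calibration improve regret in problems that are learnable without it? A full answer to either calls for the optimal regret as a function of the loss and the pool. This is what we compute.

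\subsection{Choosing the right measure of difficulty}
The range of the loss is too crude a measure, since it may be infinite. So is worst-case curvature, which may vanish at forecasts that calibrated experts rarely get wrong. The next example suggests what to measure instead.

\begin{example} \label{ex:duel}
Fix forecasts $\vp, \vq$ and an outcome $j$. Suppose that on this outcome, $\vq$ beats the equally weighted pool of the two by $a > 0$, while $\vp$ trails it by $b \ge a$. The adversary hands $\vp$ and $\vq$ to two experts in random order and lets $j$ happen. After $Y$ such steps, luck has given one expert an advantage of about $b \sqrt Y$, while convexity has given equal weights an advantage of about $(b-a)Y$. Luck prevails until $\sqrt Y \approx b/(b-a)$.

Calibration limits $Y$ as well. If $\pi = \min(p_j, q_j)$, each such step must be offset by about $1/\pi$ steps with other outcomes. The experts can agree on those steps, which makes the weights irrelevant there. So the adversary can afford $Y \approx T\pi$. If $T\pi < 1$, it can afford a single such step with probability about $T\pi$.
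\end{example}

Optimizing over the example leads to the quantity
\begin{equation} \label{eq:rho}
\rho(T) = \sup_{\vp, \vq, j}\ a \cdot \min\Big\{T\pi,\ \sqrt{T\pi},\ \frac{b}{b-a}\Big\},
\end{equation}
which we call the \emph{modulus} of the loss and the pool. Replacing $\pi$ by $1$ gives its counterpart $\rho_0(T)$ for an unrestricted adversary.

\subsection{Our main result}
We show that the adversary has essentially nothing better than Example~\ref{ex:duel}. Fix $m$ and $n$, and suppose that the loss is convex in the weights. Suppose also that the pooled probability of an outcome is at least a constant times the smallest probability that an expert gives it. (This holds for every pool when $n = 2$, and for linear, logarithmic and power pools for every $n$.) If the adversary may violate calibration on $N$ of the $T$ steps, then
\[\text{the minimax regret is } \rho(T) + \rho_0(N), \text{ up to a factor of } O(\log T).\]
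This is Theorem~\ref{thm:main}. One algorithm attains the bound without knowing $\rho$, $\rho_0$ or $N$. For strictly proper losses convexity is also necessary: without it, regret is at least linear.

The modulus is usually easy to evaluate. For $0 \le \gamma < 2$, consider the \emph{power loss}
\begin{equation} \label{eq:power}
\ell_\gamma(\vp, j) = \int_{p_j}^1 x^{-\gamma}\,dx + \frac{1}{2-\gamma}\sum_{k=1}^n p_k^{2-\gamma},
\end{equation}
also known as a Tsallis loss, together with its QA pool. Up to affine changes, $\gamma = 0$ is the quadratic loss and $\gamma = 1$ is the log loss. Apart from a factor of $\log T$, the minimax regret is as follows.

\begin{center}
\begin{tabular}{lcc}
\toprule
& Calibrated experts & Arbitrary experts\\
\midrule
$0 \le \gamma < 1$ (bounded loss) & $T^{\gamma/3}$ & $T^{\gamma/2}$\\
$1 \le \gamma \le 3/2$ & $T^{\gamma/3}$ & $\infty$\\
$3/2 \le \gamma < 2$ & $T^{\gamma - 1}$ & $\infty$\\
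\bottomrule
\end{tabular}
\end{center}

The first row answers the second question above: calibration can reduce regret by a polynomial factor in a problem that is learnable without it. We also find the dependence on the number of experts: each entry $T^\beta$ becomes $m(T/m)^\beta$ (Corollary~\ref{cor:power}).

For two-outcome proper losses with their QA pools, we show that this table is extremal (Corollary~\ref{cor:twothirds}). No unbounded loss has an exponent below $1/3$. For a bounded loss, calibration never shrinks the exponent to less than $2/3$ of its unrestricted value.

For these bounded losses, the probabilistic model can be dropped entirely. Our algorithm attains the calibrated exponent on every individual sequence on which each expert has empirical calibration error $O(T^{2/3})$. A forecaster with no knowledge of the outcomes can guarantee that much in expectation \cite{fv, hart}.

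The proof rests on two ideas. The first is that a bound on the three-point quantity \eqref{eq:rho} forces the loss to be nearly exp-concave in the weights, with no smoothness or boundedness assumption. The second is that the error in this statement is \emph{linear} in the reciprocal of the probability given to the realized outcome. For a calibrated expert, that reciprocal has mean exactly $n$.

\section{Related work}
\subsection{Probabilistic opinion pooling}
Genest and Zidek \cite{gz} survey the classical theory. The closest work to ours is the pair of papers by Neyman and Roughgarden. The first \cite{nrqa} introduces QA pooling, proves that its loss is convex in the weights, and derives the $O(\sqrt T)$ bound for bounded losses. The second \cite{nr} introduces the model that we use. It also proves an $\Omega(\sqrt T)$ lower bound for logarithmic pooling. That bound concerns mirror descent with a constant step size, so it is consistent with the case $\gamma = 1$ above. The way we use calibration is a moment version of their tail bound on the probability assigned to the realized outcome.

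\subsection{Online prediction with expert advice}
Curvature has long been known to govern regret \cite{vovk, hkw, hak}, and lower bounds that play random fluctuation against curvature appear in \cite{aabr, rs}. Rakhlin and Sridharan \cite{rs} obtain a range of rates for online regression, where the learner sees the features before predicting. Hazan, Koren and Levy \cite{hkl} find a $T^{1/3}$ rate for one-dimensional logistic regression through a balance much like that of Example~\ref{ex:duel}. Recent work \cite{ucal} studies the regret of general proper losses against the best constant forecast. It also finds intermediate rates, and rates above $\sqrt T$ for steep Tsallis losses. That problem has neither pooled experts nor a calibration constraint.

Adversaries restricted to a set of distributions are studied in \cite{rst, bnr}, and heavy-tailed expert losses in \cite{meh}. Van Erven et al.\ \cite{fast} show that approximate and stochastic forms of exp-concavity suffice for fast rates. Our task is to derive such a condition from a quantity that is also a lower bound.

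Our algorithm combines known parts. It plays the mean of continuous exponential weights \cite{cover, hak} and sets the step size by the AdaHedge rule \cite{adahedge}. The volume argument in its analysis is from \cite{bk}. Our contribution is the characterization of regret, which shows that this algorithm is nearly optimal for all of these problems at once.

\section{Preliminaries}
\subsection{Losses and pooling methods}
A \emph{forecast} is a point of $\Delta^n$ with positive coordinates. A \emph{loss} is a real-valued function $\ell(\vp, j)$ of a forecast and an outcome, continuous in $\vp$. A \emph{pooling method} is a continuous injection $g$ from forecasts to $\RR^n/\RR\vect{1}$ with convex range. Its inverse is continuous by invariance of domain, and it defines pools through \eqref{eq:pool}. The pair $(\ell, g)$ is \emph{convex} if $\ell(g^{-1}(\cdot), j)$ is convex for every $j$.

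A loss is \emph{strictly proper} if $\sum_k p_k \ell(\vp, k) < \sum_k p_k \ell(\vq, k)$ whenever $\vq \neq \vp$. Its \emph{QA pool} is given by $g(\vp) = -(\ell(\vp, 1), \dots, \ell(\vp, n))$, provided that this map has convex range, as it always does for $n = 2$. A strictly proper loss and its QA pool form a convex pair \cite[Theorem 5.1]{nrqa}.

\begin{definition}
Let $K \ge 1$. A pooling method is \emph{$K$-regular} if $p^*_j(\vw) \ge \min_i p^i_j / K$ for all forecasts, weights and outcomes. It is \emph{$K$-harmonic} if it satisfies the stronger inequality $1/p^*_j(\vw) \le K \sum_i w_i/p^i_j$.
\end{definition}

When $n = 2$, the map $g$ is monotone, so every pooling method is $1$-regular. For every $n$, the QA pools of the power losses are $1$-harmonic (Lemma~\ref{lem:links}). These include linear and logarithmic pooling.

\begin{definition} \label{def:modulus}
Let $(\ell, g)$ be convex. Given forecasts $\vp, \vq$ with equally weighted pool $\vr$, and an outcome $j$, put
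\[a = \ell(\vr, j) - \ell(\vq, j), \qquad b = \ell(\vp, j) - \ell(\vr, j), \qquad \pi = \min(p_j, q_j).\]
Convexity gives $b \ge a$. We call $(\vp, \vq, j)$ a \emph{duel} if $a > 0$. Its \emph{value} at $S \ge 0$ is
\[a \cdot \min\{S\pi,\ \sqrt{S\pi},\ b/(b-a)\},\]
where $b/0 = \infty$. The \emph{modulus} $\rho(S) \in [0, \infty]$ is the supremum of this value over all duels. We define $\rho_0(S)$ in the same way with $\pi$ replaced by $1$.
\end{definition}

Both moduli are nondecreasing and vanish at $0$. Multiplying $S$ by $c \ge 1$ multiplies them by at most $c$.

\subsection{Calibration property}
Let $\PP$ be a joint distribution of the reports and the outcome $J$. As in \cite{nr}, we call $\PP$ \emph{calibrated} if $\PP[J = j \mid \vp^i] = p^i_j$ almost surely, for all $i$ and $j$. Mixtures of calibrated distributions are calibrated. Our upper bounds use only the following consequence:
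\begin{equation} \label{eq:moment}
\EE\big[1/p^i_J\big] = \EE\Big[\sum_{j=1}^n p^i_j / p^i_j\Big] = n.
\end{equation}

We also consider calibration along a single sequence of reports $\vp^{t,i}$ and outcomes $j_t$. The \emph{empirical calibration error} of expert $i$ is
\[\sum_{\vp} \Big\| \sum_{t:\, \vp^{t,i} = \vp} (\ve_{j_t} - \vp) \Big\|_1,\]
where $\ve_j$ denotes a standard basis vector.

\subsection{Our online learning setting}
Let $m, n, T \ge 2$ and $N \in \{0, \dots, T\}$. Step $t$ proceeds as follows.
\begin{enumerate}[label=(\arabic*)]
\item The algorithm announces $\vw^t \in \Delta^m$.
\item The adversary, who sees $\vw^t$ and the past, picks a distribution $\PP$. It must be calibrated on all but at most $N$ steps.
\item Reports $\vp^{t,1}, \dots, \vp^{t,m}$ and an outcome $j_t$ are drawn from $\PP$ and revealed.
\item The algorithm pays $L^t(\vw^t)$, where $L^t(\vw) = \ell(\vp^*(\vw), j_t)$.
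\end{enumerate}
The regret is $\sum_t L^t(\vw^t) - \min_{\vu \in \Delta^m} \sum_t L^t(\vu)$. We write $V(T, N)$ for the minimax expected regret, allowing randomized algorithms. The model of \cite{nr} is $N = 0$, and the unrestricted adversary is $N = T$.

\subsection{Our algorithm}
Throughout, let
\[W = \{\vw \in \Delta^m : w_i \ge 1/(mT) \text{ for all } i\}, \qquad \Lambda = \log_2(4mT) \ge 4.\]
Algorithm~\ref{alg:main} runs exponential weights on $W$. It measures how far each loss falls short of exp-concavity, and lowers its step size as these shortfalls add up.

\begin{algorithm}[ht]
\caption{Exponential weights on $W$ with the AdaHedge step size} \label{alg:main}
$D_0 \gets 1$\;
\For{$t = 1$ \KwTo $T$}{
$\eta_t \gets (m \ln T)/D_{t-1}$\;
Let $\mu_t$ have density proportional to $\exp(-\eta_t \sum_{s<t} L^s)$ on $W$\;
Play the mean $\vw^t$ of $\mu_t$ and observe $L^t$\;
$\delta_t \gets \max\big\{0,\ \frac{1}{\eta_t} \ln \EE_{\vu \sim \mu_t}\, e^{\eta_t (L^t(\vw^t) - L^t(\vu))}\big\}$\;
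$D_t \gets D_{t-1} + \delta_t$\;
}
\end{algorithm}

The algorithm is stated with exact integrals. Appendix~\ref{appx:omitted} gives an efficient variant for calibrated experts, which needs a bound on the modulus and one subgradient per step.

\begin{theorem} \label{thm:main}
Let $\ell$ be a loss and $g$ a pooling method.
\begin{enumerate}[label=(\alph*)]
\item If $(\ell, g)$ is convex and $g$ is $K$-regular, the expected regret of Algorithm~\ref{alg:main} is at most
\[2 + 20 m \Lambda \big(\rho(KnT) + \rho_0(N/m)\big).\]
For any convex pair, its regret is at most $2 + 20m\Lambda\rho_0(T/m)$ on every sequence.
\item If $(\ell, g)$ is convex, then $V(T, N) \ge \frac{1}{32} \max\{\rho(T), \rho_0(N)\}$.
\item If $\ell$ is strictly proper and $(\ell, g)$ is not convex, then $V(T, 0) = \Omega(T)$.
\end{enumerate}
\end{theorem}

Since $\rho(KnT) \le Kn\rho(T)$, parts (a) and (b) match up to $O(\log T)$ for a fixed loss and fixed $m$, $n$ and $K$. The bound $\rho(T)/32$ comes from an i.i.d.\ adversary, so adaptivity gains a calibrated adversary at most this factor. Part (c) applies, for instance, to logarithmic pooling under the quadratic loss.

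The same algorithm has two further guarantees. The first needs no probabilistic model, and the second sharpens the dependence on $m$.

\begin{theorem} \label{thm:empirical}
Let $(\ell, g)$ be convex and $g$ be $K$-regular. On every sequence on which each expert has empirical calibration error at most $E$, the regret of Algorithm~\ref{alg:main} is at most $2 + 20m\Lambda(\rho(2KnT) + \rho_0(2E))$.
\end{theorem}

\begin{theorem} \label{thm:many}
Let $\ell \ge 0$ be strictly proper, let $g$ be its QA pool, and suppose that $g$ is $K$-harmonic. Let $H = \max_k \ell(\vect{1}/n, k)$. If $m \le T$ and $N = 0$, the expected regret of Algorithm~\ref{alg:main} is at most
\[2 + 20m\Lambda\big(\rho(KnT/m) + H\big).\]
If moreover $n = 2$ and both $\ell(\cdot, 1)$ and $\ell(\cdot, 2)$ are unbounded, then $V(T, 0) \ge \frac{m}{96}\rho(T/m)$.
\end{theorem}

\section{Proof of regret guarantees}
This section proves the upper bounds. The lower bounds are proved in Appendix~\ref{appx:lower}.

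\subsection{Outline of proof}
A bound on the modulus constrains each $L^t$ on triples of equally spaced points. We give that constraint a name.

\begin{definition}
Let $R, \tau > 0$. A convex function $L$ is \emph{$(R, \tau)$-tame} on a convex set if the following holds for all $\vect{x}, \vect{y}$ in the set. If $\vv$ is their midpoint, $a = L(\vv) - L(\vect{y}) > 0$ and $b = L(\vect{x}) - L(\vv)$, then
\[a \cdot \min\big\{1/\tau,\ 1/\sqrt\tau,\ b/(b-a)\big\} \le R.\]
\end{definition}

In Section~\ref{sec:tame} we show that a tame function with $\tau \le 1$ satisfies the tangent inequality of a $\frac{1}{8R}$-exp-concave function, up to an error of $2R\tau$. For $\tau > 1$, we show that its whole range on $W$ is at most $\Lambda R \tau$. Either way, the cost of the step is linear in $\tau$. In Section~\ref{sec:path} we add up these costs along an arbitrary sequence. Calibration enters only in Sections~\ref{sec:calib} and~\ref{sec:many}, where it bounds the sum of the $\tau$'s.

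\subsection{Tame losses are nearly exp-concave} \label{sec:tame}
\begin{lemma} \label{lem:key}
Let $L$ be $(R, \tau)$-tame on the segment from $\vw$ to $\vu$. Put $M = R\max(1, \tau)$ and $X = L(\vw) - L(\vu)$. Suppose that $L(\vw + s(\vu - \vw)) \ge L(\vw) - sz$ for all $s \in [0,1]$. Then:
\begin{enumerate}[label=(\roman*)]
\item $z \ge -2M$.
\item If $X \ge M$, then $z \ge M \cdot 2^{X/M - 1}$.
\item If $\tau \le 1$ and $0 < \eta \le \frac{1}{8R}$, then $(e^{\eta X} - 1)/\eta \le z + 2R\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale so that $M = 1$, and write $h(s) = L(\vw + s(\vu - \vw))$. When $a > 0$ we have $b/(b-a) \ge 1$, so tameness gives $a \le 1$ for every triple. In other words, the value of $h$ at the midpoint of an interval exceeds its value at either end by at most $1$.

For (i), we have $-z/2 \le h(1/2) - h(0) \le 1$.

For (ii), sum the inequality $h(s/2) - h(s) \le 1$ over $s = 1, \frac12, \dots, 2^{1-k}$. For every integer $k \ge 0$, this gives
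\[X \le k + h(0) - h(2^{-k}) \le k + 2^{-k} z.\]
Write $X = k + 1 + y$ with $y \in [0, 1)$. Then $z \ge 2^k(1 + y) \ge 2^{k+y} = 2^{X-1}$.

For (iii), we have $R = M = 1$. The left-hand side is nondecreasing in $\eta$, so take $\eta = 1/8$. If $X \le -4$, then $8(e^{X/8} - 1) < -2 \le z$ by (i). If $X \ge 4$, then $8(e^{X/8} - 1) \le 2^{X-1} \le z$ by (ii).

Now let $|X| \le 4$. Put $a = h(1/2) - \min\{h(0), h(1)\}$ and $b = \max\{h(0), h(1)\} - h(1/2)$. Then $a + b = |X|$ and $b \ge |X|/2$. Since $z \ge 2(h(0) - h(1/2))$,
\[z - X \ge h(0) + h(1) - 2h(1/2) = b - a \ge 0.\]
We claim that $X^2/8 \le b - a + 2\tau$. If $a \le |X|/4$, then $b - a \ge |X|/2 \ge X^2/8$. If $a > |X|/4$, tameness leaves two possibilities. Either $a \le \sqrt\tau$, and then $X^2/8 \le 2\tau$, or else $b - a \ge ab \ge X^2/8$. This proves the claim. Using $e^y \le 1 + y + y^2$ for $y \le 1$, we conclude that
\[8(e^{X/8} - 1) \le X + X^2/8 \le z + 2\tau. \qedhere\]
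\end{proof}

We apply the lemma as follows. Any $\vw \in W$ lies in the relative interior of $\Delta^m$, so a convex function $L$ on $\Delta^m$ has a subgradient $\xi$ there. We take
\begin{equation} \label{eq:z}
z(\vu) = \xi \cdot (\vw - \vu),
\end{equation}
which is affine in $\vu$ and vanishes at $\vw$.

\begin{corollary} \label{cor:range}
If $L$ is $(R, \tau)$-tame on $\Delta^m$, then $L(\vw) - L(\vu) \le \Lambda R \max(1, \tau)$ for all $\vw \in W$ and $\vu \in \Delta^m$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:key}(i), $z(\ve_i) \ge -2M$ for every $i$. Since $\sum_i w_i z(\ve_i) = 0$, we get $z(\ve_i) \le 2M/w_i \le 2MmT$. Hence $z(\vu) \le 2MmT$, and Lemma~\ref{lem:key}(ii) gives $X \le M \log_2(4mT)$.
\end{proof}

\subsection{Bounding regret on every sequence} \label{sec:path}
Let $G_t = \max_W L^t - \min_{\Delta^m} L^t$, and note that $\delta_t \le G_t$. The next lemma adapts the standard analyses of \cite{adahedge, bk}.

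\begin{lemma} \label{lem:ada}
If every $L^t$ is convex, the regret of Algorithm~\ref{alg:main} is at most $2D_T + \frac{2}{T}\sum_t G_t$.
\end{lemma}

\begin{proof}
Let $\Phi_t(\eta) = -\frac1\eta \ln \EE \exp(-\eta \sum_{s \le t} L^s(\vv))$, where $\vv$ is uniform on $W$. The definition of $\delta_t$ gives
\[L^t(\vw^t) \le \delta_t + \Phi_t(\eta_t) - \Phi_{t-1}(\eta_t).\]
By the power mean inequality, $\Phi_t$ is nonincreasing in $\eta$. The step sizes are nonincreasing in $t$, so summing gives $\sum_t L^t(\vw^t) \le D_T + \Phi_T(\eta_T)$.

Let $\vu$ be the best weight vector in hindsight. Put $\vu' = (1 - \frac1T)\vu + \frac{1}{mT}\vect{1} \in W$ and $W' = (1 - \frac1T)\vu' + \frac1T W$. The set $W'$ occupies a fraction $T^{-(m-1)}$ of $W$. Each $\vv \in W'$ is a convex combination of $\vu$, with weight at least $1 - 2/T$, and points of $W$. Thus $L^t(\vv) \le L^t(\vu) + 2G_t/T$. Restricting the expectation to $W'$ gives
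\[\Phi_T(\eta_T) \le \sum_t L^t(\vu) + \frac2T \sum_t G_t + \frac{m \ln T}{\eta_T}.\]
The last term equals $D_{T-1} \le D_T$.
\end{proof}

\begin{proposition} \label{prop:path}
If each $L^t$ is $(R, \tau_t)$-tame on $\Delta^m$, the regret of Algorithm~\ref{alg:main} is at most
\[2 + \Lambda R \Big(14m + 3\sum_t \tau_t\Big).\]
\end{proposition}

\begin{proof}
Corollary~\ref{cor:range} gives $\delta_t \le G_t \le \Lambda R \max(1, \tau_t)$ at every step. We claim that $\delta_t \le \Lambda R \tau_t$ whenever $D_{t-1} \ge 8Rm\ln T$. Only the case $\tau_t \le 1$ needs proof. There $\eta_t \le \frac1{8R}$. Writing $X(\vu) = L^t(\vw^t) - L^t(\vu)$, Lemma~\ref{lem:key}(iii) gives
\begin{equation} \label{eq:gap}
\frac{1}{\eta_t} \ln \EE_{\mu_t} e^{\eta_t X} \le \EE_{\mu_t} \frac{e^{\eta_t X} - 1}{\eta_t} \le \EE_{\mu_t} z + 2R\tau_t = 2R\tau_t.
\end{equation}
The last step holds because $z$ is affine and vanishes at the mean of $\mu_t$. This proves the claim.

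Apply the first bound to the last step with $D_{t-1} < 8Rm\ln T$, if there is one, and apply the claim to all later steps. We obtain
\[D_T \le 1 + 8Rm\ln T + \Lambda R + \Lambda R \sum_t \tau_t.\]
We also have $\frac2T \sum_t G_t \le 2\Lambda R + \Lambda R\sum_t \tau_t$. Now use Lemma~\ref{lem:ada}, with $16 \ln T \le 12\Lambda$ and $4 \le 2m$.
\end{proof}

The algorithm does not depend on $R$ or on the $\tau_t$, so we may choose them after seeing the sequence.

\subsection{Bounding regret under calibration} \label{sec:calib}
Let $\pi_t = \min_i p^{t,i}_{j_t}$. By \eqref{eq:pool}, the pool at the midpoint of two weight vectors is the equally weighted pool of their two pools. Under $K$-regularity, all of these give $j_t$ probability at least $\pi_t/K$. So for every $S > 0$, Definition~\ref{def:modulus} shows that on $\Delta^m$,
\begin{align}
L^t &\text{ is } \big(R,\ K/(S\pi_t)\big)\text{-tame whenever } R \ge \rho(S), \label{eq:tame1}\\
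L^t &\text{ is } \big(R,\ 1/S\big)\text{-tame whenever } R \ge \rho_0(S). \label{eq:tame2}
\end{align}
The second statement does not need regularity. Below we may assume that $0 < R < \infty$: an infinite $R$ makes the bound vacuous, and the case $R = 0$ follows by a limit.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $R = \rho(KnT) + \rho_0(N/m)$. On uncalibrated steps, use \eqref{eq:tame2} with $\tau_t = m/N$. These values sum to at most $m$. On calibrated steps, use \eqref{eq:tame1} with $\tau_t = 1/(nT\pi_t)$. Since $1/\pi_t \le \sum_i 1/p^{t,i}_{j_t}$, Equation~\eqref{eq:moment} shows that this $\tau_t$ has conditional mean at most $m/T$. Thus $\EE\sum_t \tau_t \le 2m$, and Proposition~\ref{prop:path} gives the first bound. For the second, use \eqref{eq:tame2} with $S = T/m$ on every step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:empirical}]
Let $c_i(\vp)$ count the steps on which expert $i$ reports $\vp$, and let $c_i(\vp, j)$ count those among them with outcome $j$. Call $(i, \vp, j)$ \emph{overfull} if $c_i(\vp, j) > 2p_j c_i(\vp)$. In that case $c_i(\vp, j) \le 2(c_i(\vp, j) - p_j c_i(\vp))$. So the set $U$ of steps counted by some overfull triple has size at most $2mE$. For each $i$,
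\[\sum_{t \notin U} \frac{1}{p^{t,i}_{j_t}} \le \sum_{\vp}\sum_j 2c_i(\vp) = 2nT.\]
Take $R = \rho(2KnT) + \rho_0(2E)$. Use \eqref{eq:tame2} with $S = 2E$ on $U$, and \eqref{eq:tame1} with $S = 2KnT$ elsewhere. Then $\sum_t \tau_t \le 2m$, and Proposition~\ref{prop:path} applies.
\end{proof}

\subsection{The case of many experts} \label{sec:many}
So far we have charged each step according to its most surprised expert. For harmonic pools we can charge according to a weighted average, which saves a factor of $m$ inside the modulus. We use the following consequence of the definition of the QA pool. In the notation of Definition~\ref{def:modulus},
\begin{equation} \label{eq:same}
b - a = \ell(\vp, k) + \ell(\vq, k) - 2\ell(\vr, k) \quad \text{for every outcome } k.
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:many}]
Let $S = KnT/m \ge n$ and $R = \rho(S) + H$, and define
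\[\tau_t(\vu) = \frac{K}{S} \sum_i \frac{u_i}{p^{t,i}_{j_t}}, \qquad \bar\tau_t = \tau_t(\vw^t).\]
By \eqref{eq:moment}, $\EE \sum_t \bar\tau_t = m$ and $\EE \max_\vu \tau_t(\vu) \le m^2/T \le m$. The harmonic property says that $1/(Sp^*_{j_t}(\vu)) \le \tau_t(\vu)$. Hence $L^t$ is $(R, \max\{\bar\tau_t, \tau_t(\vu)\})$-tame on the segment from $\vw^t$ to $\vu$.

We first bound the loss itself. Take any $\vp$ and $j$, let $\vq = \vect{1}/n$, and average \eqref{eq:same} over $k \sim \vp$. Properness and $\ell \ge 0$ give $b - a \le H$. Therefore
\[\ell(\vp, j) = \ell(\vq, j) + a + b \le 2H + 2a \le 2H + 2\rho(S)\max\{1, 1/(Sp_j)\},\]
where the last step uses $S \ge n$. It follows that
\begin{equation} \label{eq:size}
0 \le L^t(\vu) \le 2R\max\{1, \tau_t(\vu)\} \quad \text{for all } \vu \in \Delta^m.
\end{equation}
In particular, $\delta_t \le 2R\max(1, \bar\tau_t)$ and $\EE G_t \le 2R(1 + m)$.

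Next we claim that $\delta_t \le 7R\bar\tau_t$ whenever $\eta_t \le \frac{1}{8R}$. We may assume that $\bar\tau_t \le 1$. We show that for all $\vu$,
\[\frac{e^{\eta_t X(\vu)} - 1}{\eta_t} \le z(\vu) + 2R\bar\tau_t + 5R\tau_t(\vu).\]
If $\tau_t(\vu) \le 1$, this follows from Lemma~\ref{lem:key}(iii). Otherwise, \eqref{eq:size} gives $X(\vu) \le 2R$, so the left-hand side is at most $8R(e^{1/4} - 1) \le 3R$. This suffices because $z(\vu) \ge -2R\tau_t(\vu)$ by Lemma~\ref{lem:key}(i). Both $z$ and $\tau_t$ are affine, so averaging over $\mu_t$ as in \eqref{eq:gap} proves the claim.

As in Proposition~\ref{prop:path}, we obtain $D_T \le 1 + 8Rm\ln T + 2R + 7R\sum_t \bar\tau_t$. By Lemma~\ref{lem:ada}, the expected regret is at most $2 + 12Rm\Lambda + 8R + 18Rm \le 2 + 20Rm\Lambda$.
\end{proof}

\section{How much calibration helps}
In this section, $\ell$ is strictly proper and $g$ is its QA pool.

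\subsection{Two outcomes}
Identify a forecast with the probability $x$ of Outcome 1, and let $\theta(x) = \ell(x, 2) - \ell(x, 1)$. This function is continuous and strictly increasing, and the QA pool averages it. Properness says that $\ell(y, 1) \ge \ell(x, 1) - (1-x)(\theta(y) - \theta(x))$ for all $x$ and $y$. So, as functions of $\theta$, the two losses have derivatives
\begin{equation} \label{eq:slope}
\frac{d\ell(x, 1)}{d\theta} = -(1 - x), \qquad \frac{d\ell(x, 2)}{d\theta} = x.
\end{equation}
The modulus can therefore be read off from the increments of $\theta$. We prove the following in Appendix~\ref{appx:omitted}.

\begin{proposition} \label{prop:binary}
Up to universal constant factors,
\[\rho(S) \asymp \sup_{0 < x < y < 1} \big(\theta(y) - \theta(x)\big) \min\Big\{S\sigma,\ \sqrt{S\sigma},\ \frac{1}{y-x}\Big\}, \qquad \text{where } \sigma = \min(x, 1-y).\]
The same holds for $\rho_0(S)$ with $\sigma$ replaced by $1$.
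\end{proposition}

\begin{corollary} \label{cor:twothirds}
Let $n = 2$, fix $m$, and suppose that $V(T, 0) = O(T^\beta)$ for some $\beta \ge 0$.
\begin{enumerate}[label=(\alph*)]
\item If $\ell$ is unbounded, then $\beta \ge 1/3$.
\item If $\ell$ is bounded, then $V(T, T) = O(T^{3\beta/2}\log T)$.
\item If $\ell$ is bounded, then Algorithm~\ref{alg:main} has regret $O(T^\beta \log T)$ on every sequence on which each expert has empirical calibration error $O(T^{2/3})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main}(b) gives $\rho(S) = O(S^\beta)$ for $S \ge 1$. Suppose first that $\beta < 1/3$. Consider an interval $[x, y]$ of length $\kappa \le \min(x, 1-y)$. Proposition~\ref{prop:binary} with $S = \kappa^{-3}$ gives
\begin{equation} \label{eq:holder}
\theta(y) - \theta(x) = O(\kappa^{1 - 3\beta}).
\end{equation}
Now take any interval of length $\kappa$, and cut it at the points $2^{-i}$ and $1 - 2^{-i}$ for $i \ge 1$. Each piece is of the kind just considered. Apart from the two end pieces, the lengths are powers of two that are at most $\kappa$, and each length occurs at most twice. Summing a geometric series extends \eqref{eq:holder} to all intervals. Thus $\theta$ is bounded, and by \eqref{eq:slope} so is $\ell$. This proves (a). It also shows, by Proposition~\ref{prop:binary}, that
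\[\rho_0(S) = O\Big(\sup_{\kappa} \kappa^{1-3\beta}\min\{\sqrt S, 1/\kappa\}\Big) = O(S^{3\beta/2}).\]
If $\beta \ge 1/3$ and $\ell$ is bounded, the same estimate holds because $\rho_0(S) = O(\sqrt S)$. Parts (b) and (c) now follow from Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:empirical}.
\end{proof}

\subsection{Power losses}
The power losses \eqref{eq:power} show that the constants $1/3$ and $3/2$ in Corollary~\ref{cor:twothirds} are sharp.

\begin{corollary} \label{cor:power}
Fix $n \ge 2$ and $\gamma \in [0, 2)$, and let $\beta = \max(\gamma/3, \gamma - 1)$. For the loss $\ell_\gamma$, the following hold up to a factor of $O(\log T)$, with constants depending only on $n$ and $\gamma$.
\begin{enumerate}[label=(\alph*)]
\item If $\gamma \ge 1$ and $m \le T$, then $V(T, 0)$ is $m(T/m)^\beta$, while $V(T, T) = \infty$.
\item If $\gamma < 1$ and $T$ exceeds a suitable fixed power of $m$, then $V(T, 0)$ is $m(T/m)^{\gamma/3}$ and $V(T, T)$ is $m(T/m)^{\gamma/2}$.
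\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{appx:omitted}. The change at $\gamma = 3/2$ reflects a change in the hardest duel. Below it, the adversary uses many surprises of probability about $T^{-1/3}$. Above it, the adversary does better with a constant number of surprises of probability about $1/T$.

\section{Conclusion}
For convex pairs with a regular pool, the regret of learning expert weights is determined, up to a logarithmic factor, by the hardest pair of forecasts. Calibration matters because it limits how often the adversary can use a pair that gives the realized outcome low probability. This accounts both for the learnability of unbounded losses and for faster rates with bounded ones.

Three gaps remain. The first is the factor of $\log T$, which cannot simply be dropped from Theorem~\ref{thm:main}. For linear pooling under log loss, every duel has $e^a + e^{-b} = 2$, so $\rho_0$ is bounded, yet the unrestricted regret is of order $\log T$ \cite{oc}. A formula accurate to constant factors would need to account for several scales at once. Second, for $n \ge 3$ our calibrated upper bound assumes regularity, and we do not know the right formula without it. Third, we have not determined the optimal dependence on $n$ for general losses.

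\appendix
\section{Omitted proofs} \label{appx:omitted}
\paragraph{An efficient variant of Algorithm~\ref{alg:main}}
In online portfolio sel\-ec\-tion, an algorithm picks $\vect{x}^t \in \Delta^m$ and then sees a positive vector $\vect{y}^t$. It has regret $\mathcal{R}$ if $\sum_t \ln(\vu \cdot \vect{y}^t) - \sum_t \ln(\vect{x}^t \cdot \vect{y}^t) \le \mathcal{R}$ for all $\vu \in \Delta^m$ and all sequences. The algorithm of \cite{jog} has $\mathcal{R} = O(m\log(T + m))$ and takes $\tilde O(m^2T + m^3)$ time per step; see \cite{portfolio} for a cost independent of $T$. We reduce our problem to this one by feeding it linearized regrets, in the spirit of \cite{metagrad}.

Assume the hypotheses of Theorem~\ref{thm:main}(a) with $N = 0$, and let a positive $R \ge \rho(KnT)$ be given. Put $\eta = \frac1{8R}$ and $\tau_t = 1/(nT\pi_t)$. Let $\vv_i = (1 - \frac1T)\ve_i + \frac{1}{mT}\vect{1}$ be the vertices of $W$, and play $\vw^t = \sum_i x^t_i \vv_i$. If $\tau_t \le 1$, return $y^t_i = 1 + \eta z(\vv_i)$, with $z$ as in \eqref{eq:z}. This is at least $3/4$ by Lemma~\ref{lem:key}(i). Otherwise, return $\vect{y}^t = \vect{1}$. In both cases $\vect{x}^t \cdot \vect{y}^t = 1$.

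For $\vu \in \Delta^m$, let $\vu' = \sum_i u_i \vv_i$ and $X_t = L^t(\vw^t) - L^t(\vu')$. If $\tau_t \le 1$, Lemma~\ref{lem:key}(iii) gives
\[e^{\eta X_t} \le \vu \cdot \vect{y}^t + \tau_t/4 \le (\vu \cdot \vect{y}^t)\, e^{\tau_t/3}.\]
If $\tau_t > 1$, Corollary~\ref{cor:range} gives $X_t \le \Lambda R\tau_t$. Hence $\sum_t X_t \le 8R\mathcal{R} + \Lambda R \sum_t \tau_t$. Replacing $\vu'$ by $\vu$ adds at most $\frac1T\sum_t G_t$. Since $\EE\sum_t \tau_t \le m$, the expected regret is at most $8R\mathcal{R} + 2m\Lambda R = O(m\Lambda R)$.

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
By symmetry it suffices to consider duels with $j = 1$. By \eqref{eq:slope}, these are the pairs $\vp = x$ and $\vq = y$ with $x < y$, and they have $\pi = x$. Write $\Gamma = \theta(y) - \theta(x)$.

We first bound $\rho$ from below. If $y \le 1/2$, then $\sigma = \pi$, and \eqref{eq:slope} gives
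\begin{equation} \label{eq:binary_duel}
a \ge \frac{\Gamma}{4}, \qquad b - a \le \frac{\Gamma(y - x)}{2}, \qquad \frac{b}{b-a} \ge \frac{1}{2(y-x)}.
\end{equation}
So the value of the duel is at least $1/8$ of the expression inside the supremum. Intervals with $x \ge 1/2$ are handled by $j = 2$. If an interval contains $1/2$, cut it there and keep the piece with the larger increment of $\theta$. This loses at most a further factor of $2$.

For the upper bound, define $x'$ and $y'$ by $\theta(x') = \theta(x) + \Gamma/4$ and $\theta(y') = \theta(x) + \Gamma/2$. Then $y'$ is the equally weighted pool, and \eqref{eq:slope} gives
\[a \le \frac\Gamma2 (1 - y'), \qquad b \ge \frac\Gamma4(1 - x') + \frac\Gamma4(1 - y').\]
Thus $b - a \ge \frac\Gamma4(y' - x')$ and $b/(b-a) = 1 + a/(b-a) \le 3/(y' - x')$. Also $\sigma' = \min(x', 1 - y')$ is at least $\pi(1 - y')$. The value of the duel is therefore at most
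\[6\big(\theta(y') - \theta(x')\big)\min\Big\{S\sigma',\ \sqrt{S\sigma'},\ \frac{1}{y' - x'}\Big\}.\]
For $\rho_0$, repeat both arguments with $\pi$, $\sigma$ and $\sigma'$ replaced by $1$.
\end{proof}

\begin{lemma} \label{lem:links}
For $0 \le \gamma < 2$, the loss $\ell_\gamma$ is nonnegative and strictly proper. Its QA pool exists and is $1$-harmonic.
\end{lemma}

\begin{proof}
Nonnegativity is clear. Strict properness follows from the identity
\begin{equation} \label{eq:bregman}
\sum_k r_k\big(\ell_\gamma(\vq, k) - \ell_\gamma(\vr, k)\big) = \sum_k B_k, \qquad B_k = \int_{r_k}^{q_k} (x - r_k)x^{-\gamma}\,dx,
\end{equation}
since $B_k > 0$ unless $q_k = r_k$.

Modulo $\vect{1}$, the coordinates of $g(\vp)$ are $\phi(p_k)$, where $\phi(x) = \int_1^x s^{-\gamma}ds$. Let $x_k = \phi^{-1}(\sum_i w_i \phi(p^i_k))$. This is a weighted power mean of order $1 - \gamma \in (-1, 1]$, so it lies between the harmonic and arithmetic means of the $p^i_k$. In particular $\sum_k x_k \le 1$. By continuity, there is a $c \ge 0$ for which the numbers $\phi^{-1}(\phi(x_k) + c)$ sum to $1$. They form the pool, and the $k$-th is at least $x_k$.
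\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Let $S \ge 1$. All constants depend only on $n$ and $\gamma$.

\emph{Upper bounds.} By Theorems~\ref{thm:many} and~\ref{thm:main}(a), it suffices to show that $\rho(S) = O(S^\beta)$, and that $\rho_0(S) = O(S^{\gamma/2})$ when $\gamma < 1$. Fix a duel and a number $\eps \in (0, 1]$. Averaging \eqref{eq:same} over $k \sim \vr$ and using properness gives $b - a \ge \sum_k B_k$, with $B_k$ as in \eqref{eq:bregman}. We have
\[a = \int_{r_j}^{q_j} x^{-\gamma}\,dx + \frac{1}{2-\gamma}\sum_k \big(r_k^{2-\gamma} - q_k^{2-\gamma}\big).\]

Consider the sum first. With $s_k = \max(q_k, r_k)$, we have $B_k \ge \frac12 (q_k - r_k)^2 s_k^{-\gamma}$. Since $1 - y^{2-\gamma} \le 2(1-y)$ on $[0,1]$,
\[\big|r_k^{2-\gamma} - q_k^{2-\gamma}\big| \le 2|q_k - r_k|\,s_k^{1-\gamma} \le 2|q_k - r_k|\,s_k^{-\gamma/2} \le 2\sqrt{2B_k}.\]

The integral is positive only if $q_j > r_j$. Since $r_j \ge \pi$, its part below $\eps$ is at most $F = \int_{\min(\pi, \eps)}^\eps x^{-\gamma}dx$. If it has a part $I$ above $\eps$, that part starts at $x_0 = \max(r_j, \eps)$ and satisfies
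\[\frac{I^2}{2} = \int_{x_0}^{q_j} x^{-\gamma}\int_{x_0}^x y^{-\gamma}\,dy\,dx \le \eps^{-\gamma}B_j.\]
Altogether, $a \le F + O(\sqrt{\eps^{-\gamma}(b-a)})$. So either $a \le 2F$ or $a^2/(b-a) = O(\eps^{-\gamma})$.

To bound $\rho$, take $\eps = S^{-1/3}$, and suppose first that $a \le 2F$. If $\gamma \le 3/2$, then
\[F \le \eps^{3/2 - \gamma}\int_\pi^\infty x^{-3/2}dx = \frac{2\eps^{3/2-\gamma}}{\sqrt\pi},\]
so $a\sqrt{S\pi} \le 4S^{\gamma/3}$. If $\gamma > 3/2$, then $F \le 2\pi^{1-\gamma}$ and $\min\{S\pi, \sqrt{S\pi}\} \le (S\pi)^{\gamma-1}$, so the value of the duel is at most $4S^{\gamma-1}$.

In the other case, the value is at most
\[a\min(S\pi, 1) + \frac{a^2}{b-a} \le a\pi^\beta S^\beta + O(S^{\gamma/3}).\]
Here $a \le \int_\pi^1 x^{-\gamma}dx + O(1)$. The product $\pi^\beta\int_\pi^1 x^{-\gamma}dx$ is at most $\int_0^1 x^{-2\gamma/3}dx < \infty$ if $\gamma < 3/2$, and at most $2$ otherwise. Hence $\rho(S) = O(S^\beta)$.

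To bound $\rho_0$ when $\gamma < 1$, take $\eps = S^{-1/2}$. The first case gives $a\sqrt S = O(\eps^{1-\gamma}\sqrt S) = O(S^{\gamma/2})$. The second gives $a + a^2/(b-a) = O(S^{\gamma/2})$, because the loss is bounded.

\emph{Lower bounds.} Restrict to forecasts of the form $(x, \frac{1-x}{n-1}, \dots, \frac{1-x}{n-1})$. They are closed under pooling, and on them $\ell_\gamma$ is a two-outcome strictly proper loss with $\theta(x) = \phi(x) - \phi(\frac{1-x}{n-1})$. For $\eps \le 1/4$, consider the duel with $j = 1$, $x = \eps$ and $y = 2\eps$. It has $\pi = \eps$ and $\Gamma = \Theta(\eps^{1-\gamma})$. By \eqref{eq:binary_duel}, $a = \Omega(\eps^{1-\gamma})$ and $b/(b-a) \ge 1/(2\eps)$.

The choices $\eps = S^{-1/3}/4$ and $\eps = S^{-1}/4$ give values $\Omega(S^{\gamma/3})$ and $\Omega(S^{\gamma-1})$ respectively. With $\pi$ replaced by $1$, the choice $\eps = S^{-1/2}/4$ gives $\Omega(S^{\gamma/2})$.

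Now apply Proposition~\ref{prop:lower} below with $d = \lfloor m/2 \rfloor$ and $S = T/d$. The duel is $d$-extendable provided that $\theta(\eps) + d\Gamma < \sup\theta$. If $\gamma \ge 1$, this always holds, since $\sup\theta = \infty$. If $\gamma < 1$, it holds once $d\eps^{1-\gamma}$ is below a constant, which is true when $T$ exceeds a suitable power of $m$.

Finally, if $\gamma \ge 1$, taking $y = 1/2$ and $x \to 0$ in \eqref{eq:binary_duel} makes $a$ arbitrarily large. So $\rho_0(T) = \infty$, and $V(T, T) = \infty$ by Theorem~\ref{thm:main}(b).
\end{proof}

\section{Lower bounds} \label{appx:lower}
Call a step \emph{unanimous} if all experts give the same report. On such a step, all weight vectors have the same loss. The next lemma uses unanimous steps to make a symmetric distribution calibrated.

\begin{lemma} \label{lem:complete}
Let $Q$ be a finitely supported distribution whose outcome is always $j$. Suppose that all experts' reports have the same marginal distribution $\alpha$, and that every report gives $j$ probability at least $\pi$. Then for each $\lambda \in [0, \pi]$, there is a calibrated distribution that follows $Q$ with probability $\lambda$ and is unanimous otherwise.
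\end{lemma}

\begin{proof}
Start with the measure $\lambda Q$. For each report $\vp$ and each $k \neq j$, add mass $\lambda\alpha(\vp)p_k/p_j$ to the event that everyone reports $\vp$ and the outcome is $k$. For any expert, the pair (report $\vp$, outcome $k$) now has mass $\lambda\alpha(\vp)p_k/p_j$ for all $k$, including $k = j$. This is proportional to $p_k$, as calibration requires. The total mass is $\lambda\sum_\vp \alpha(\vp)/p_j \le 1$. Spend the remaining mass on a unanimous uniform report with a uniformly random outcome.
\end{proof}

For an integer $d \ge 1$, call a duel $(\vp, \vq, j)$ \emph{$d$-extendable} if there is a forecast $\hat\vq$ with
\[g(\hat\vq) = g(\vp) + d\big(g(\vq) - g(\vp)\big) \quad\text{and}\quad \hat q_j \ge \pi.\]
Every duel is $1$-extendable. Extending a duel lets the adversary run $d$ copies of Example~\ref{ex:duel} at once.

\begin{proposition} \label{prop:lower}
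Let $(\ell, g)$ be convex and $m \ge 2d$. For any $d$-extendable duel, $V(T, 0)$ is at least $d/32$ times its value at $T/d$. Likewise, $V(T, N)$ is at least $d/32$ times its value at $N/d$ with $\pi$ replaced by $1$.
\end{proposition}

\begin{proof}
We may assume that $m = 2d$, since any further experts can copy Expert 1. Define $Q$ as follows: a uniformly random expert $i$ reports $\hat\vq$, the others report $\vp$, and the outcome is $j$. At every step, the adversary independently uses the distribution of Lemma~\ref{lem:complete}, with a parameter $\lambda \le \pi$ chosen below. Call a step \emph{active} if it is drawn from $Q$. Only active steps affect regret.

Subtract the constant $\ell(\vr, j)$ from the loss on active steps. That loss is then $h(w_i)$ for a convex function $h$ with
\[h(0) = b, \qquad h\big(\tfrac{1}{2d}\big) = 0, \qquad h\big(\tfrac1d\big) = -a.\]
By Jensen's inequality, $\frac{1}{2d}\sum_i h(w_i) \ge 0$ for every $\vw$. So the expected loss of any algorithm on active steps is nonnegative.

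Split the experts into $d$ pairs. For a given pair, let $Y$ be the number of active steps that select one of its members, and let $Z$ be the difference between the two members' counts. In hindsight, we may give the pair any of the weights $(\frac1d, 0)$, $(0, \frac1d)$ and $(\frac1{2d}, \frac1{2d})$, regardless of what we give the other pairs. The expected regret is therefore at least $dA$, where
\[A = \EE\max\Big\{0,\ \frac{a+b}{2}|Z| - \frac{b-a}{2}Y\Big\}.\]
The variable $Y$ is binomial with mean $\nu = T\lambda/d$. We may choose $\nu$ anywhere in $[0, y]$, where $y = T\pi/d$. Let $x = \min\{\sqrt y, b/(b-a)\}$. We must achieve $A \ge a\min(x, y)/32$.

If $x \le 4$, take $\nu = \min(y, 1/2)$. Then $\PP[Y = 1] \ge \nu(1-\nu) \ge \min(y, 1)/4$. When $Y = 1$, the maximum above equals $a$. Thus $A \ge a\min(x, y)/16$.

If $x > 4$, take $\nu = x^2/16 \in [1, y]$. The variable $Z$ is a sum of independent symmetric terms in $\{-1, 0, 1\}$, so $\EE Z^2 = \nu$ and $\EE Z^4 \le \nu + 3\nu^2 \le 4\nu^2$. H\"older's inequality gives
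\[\EE|Z| \ge \frac{(\EE Z^2)^{3/2}}{(\EE Z^4)^{1/2}} \ge \frac{\sqrt\nu}{2} = \frac{x}{8}.\]
Since $b - a \le b/x$, we get $A \ge bx/16 - bx/32 \ge ax/32$.

For the second statement, use the same construction on the first $N$ steps without requiring calibration, and make all later steps unanimous and calibrated. Any $\lambda \le 1$ is now allowed, so the argument applies with $y = N/d$.
\end{proof}

Taking $d = 1$ and the supremum over duels proves Theorem~\ref{thm:main}(b).

For the lower bound in Theorem~\ref{thm:many}, the hypotheses and \eqref{eq:slope} imply that $\theta$ maps onto $\RR$. Extending a duel beyond $\vq$ only raises the probability of $j$. So every duel is $d$-extendable for $d = \lfloor m/2 \rfloor \ge m/3$, and $V(T, 0) \ge \frac{d}{32}\rho(T/d) \ge \frac{m}{96}\rho(T/m)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We may assume that $m = 2$. Let $s$ denote the weight of Expert 1. Under a given distribution, define the \emph{excess} of $s$ to be its expected loss minus the average of the two experts' expected losses. The best weights in hindsight do at least as well as the average of the two experts. So it suffices to force an excess of at least a positive constant at every step.

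Since the pair is not convex, some $\ell(g^{-1}(\cdot), j)$ rises above a chord along some segment. Restrict to the closure of a maximal open interval on which it does so, and parametrize that interval by $[0,1]$. We obtain endpoint forecasts $\vp, \vq$ and a continuous loss $h$ that lies strictly above its chord on $(0, 1)$. Hand $\vp$ and $\vq$ to the experts in random order, let $j$ happen, and apply Lemma~\ref{lem:complete} with some $\lambda > 0$. The result is a calibrated distribution $\PP_1$ with excess
\[F_1(s) = \tfrac{\lambda}{2}\big(h(s) + h(1-s) - h(0) - h(1)\big).\]
This is zero at the endpoints and positive between them.

Next, fix two distinct forecasts. Let Expert 2 report one of them uniformly at random, let Expert 1 report their average, and draw the outcome from the report of Expert 2. This distribution $\PP_2$ is calibrated. Its excess $F_2$ is continuous, and strict properness gives $F_2(1) > 0$. Swapping the experts gives a calibrated distribution with excess $F_2(1-s)$.

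After seeing $s$, the adversary uses $\PP_1$ with probability $1 - \eps$. Otherwise it uses whichever of $\PP_2$ and its swap has the larger excess. The resulting excess is
\[(1-\eps)F_1(s) + \eps\max\{F_2(s), F_2(1-s)\}.\]
The maximum is positive on a neighborhood of $\{0, 1\}$, and $F_1$ is bounded away from zero outside that neighborhood. So for a small enough fixed $\eps > 0$, the excess is positive on all of $[0,1]$. By continuity, it is bounded below by a positive constant.
\end{proof}

\end{document}
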